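# Exact conditions for posterior propriety with two-piece and general unimodal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the marginal likelihood of a location-scale model up to constant factors, uniformly over all unimodal error densities. This gives a necessary and sufficient condition for posterior propriety for any pattern of ties, any power prior on the scale, and any proper or improper prior on the shape. For double two-piece distributions, the condition extends and corrects the main propriety theorem of Rubio and Steel (2015). We obtain an analogous result for linear regression with point, interval and censored observations, and characterise the data sets for which every proper shape prior leads to a proper posterior. Closed-form criteria are derived for Student-$t$, exponential power and sinh-arcsinh models.

## 1 Introduction

We characterise posterior propriety in location-scale and regression models whose errors have a unimodal density of unknown shape. Our starting point is Theorem 2 of Rubio and Steel (2015) on double two-piece (DTP) distributions, which have a separate scale and shape on each side of the mode. That theorem assumes a base density that is a scale mixture of normals, the prior $1/\sigma$ on location and scale, and proper priors on the other parameters. We remove these three restrictions by giving matching upper and lower bounds for the marginal likelihood, with constants that do not depend on the error density. The bounds can therefore be integrated against any prior on the shape. They show that the effect of a tie depends on its position in the ordered sample and on the two tails jointly. In particular, the condition for ties in that theorem is neither necessary nor sufficient in general.

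Under the prior $1/\sigma$, propriety for almost every sample follows from invariance (see Berger et al., 1998), but this does not settle the question for a given sample. Fernández and Steel (1999) showed that ties can destroy propriety. They obtained an exact condition, in the form of an $n$-fold integral, for scale mixtures of normals with the same shape in both tails. Regression with such errors was studied by Fernández and Steel (1998, 2000), and other powers of $\sigma$ by Vallejos and Steel (2013). Sufficient conditions allowing for censoring, skewness or random effects appear in Vallejos and Steel (2015), Rubio and Yu (2017) and Rubio and Steel (2018). Li et al. (2025) treat centred two-piece Student-$t$ errors. These results are all built on normal mixtures. Outside that class, Gagnon et al. (2020) give sufficient conditions for a fixed heavy-tailed density $g$, using the boundedness of $|z|g(z)$, as we also do. Our main proof combines two older devices. One is the division of an integral into ordered sectors, familiar from power counting (Weinberg, 1960; Hepp, 1966). The other is the use of monotonicity and a change of scale, by which Fernández and Steel (1998) eliminate a skewness parameter. Together they make assumptions on the tails unnecessary.

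Section 2 describes the sampling models. Section 3 contains the general results, first for location-scale models and then for regression with set observations. Section 4 makes the criterion explicit for three families. Proofs are given in the Appendix.

## 2 Two-Piece and Unimodal Sampling Models

Let $\mathcal U$ be the class of probability densities on $\mathbb R$ that are nondecreasing on $(-\infty,0)$, nonincreasing on $(0,\infty)$ and positive near zero. They may be asymmetric, discontinuous, unbounded or of bounded support. Every $g\in\mathcal U$ satisfies
$$
|z|\,g(z)\le 1,\qquad z\ne0. \tag{1}
$$
We consider families $\{g_\theta\}\subset\mathcal U$ with $g_\theta(z)$ jointly measurable. The shape parameter $\theta$ may be infinite-dimensional.

The DTP family is obtained from continuous, symmetric, positive densities $f(\cdot;\delta)\in\mathcal U$ and positive functions $a_1(\gamma),a_2(\gamma)$. With $\theta=(\gamma,\delta_1,\delta_2)$, its standardised density is
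$$
g_\theta(z)=g_\theta(0)\,\frac{f(z/a_i;\delta_i)}{f(0;\delta_i)},\qquad 
g_\theta(0)=2\left\{\frac{a_1}{f(0;\delta_1)}+\frac{a_2}{f(0;\delta_2)}\right\}^{-1}, \tag{2}
$$
where $i=1$ for $z<0$ and $i=2$ for $z\ge0$. The two-piece scale (TPSC) subfamily has $\delta_1=\delta_2$, and the two-piece shape (TPSH) subfamily has $a_1=a_2=1$.

We write $A\asymp B$ if $cB\le A\le CB$, where both sides may be infinite. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the data and the prior on the scale. **They do not depend on $g$ or $\theta$.** The standard normal density is denoted by $\phi$.

## 3 Bayesian Inference

### 3.1 Repeated observations and posterior propriety

Let $y_1,\dots,y_n$ be an independent sample from $\sigma^{-1}g_\theta((y-\mu)/\sigma)$, and consider the prior
$$
\sigma^{-q}\,d\mu\,d\sigma\,\Pi(d\theta), \tag{3}
$$
where $q\in\mathbb R$ and $\Pi$ is any nonzero $\sigma$-finite measure. The posterior is proper exactly when $\int m(g_\theta)\,\Pi(d\theta)<\infty$, where
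$$
m(g)=\int_0^\infty\!\!\int_{\mathbb R}\sigma^{-n-q}\prod_{i=1}^n g\!\left(\frac{y_i-\mu}{\sigma}\right)d\mu\,d\sigma .
$$
Let $v_1<\dots<v_J$ be the distinct values in the sample, with $J\ge2$. Let $l_j$, $k_j$ and $r_j$ be the numbers of observations below, equal to and above $v_j$. Put $k=\max_j k_j$, $\nu=n+q-2$ and
$$
K_j(g)=\int_0^\infty t^{\nu-1}\,g(-t)^{l_j}\,g(t)^{r_j}\left\{\int_{-t}^{t}g(z)^{k_j}\,dz\right\}dt . \tag{4}
$$

**Theorem 1.** *If $\nu\le0$, then $m(g)=\infty$ for all $g\in\mathcal U$. If $\nu>0$, then*
$$
m(g)\asymp\sum_{j=1}^J K_j(g)\qquad\text{uniformly over }g\in\mathcal U .
$$
*Consequently, the posterior under (3) is proper if and only if $\nu>0$ and*
$$
\int K_j(g_\theta)\,\Pi(d\theta)<\infty,\qquad j=1,\dots,J. \tag{5}
$$

Thus propriety depends on the data only through the ordered multiplicities $(k_1,\dots,k_J)$. The next result gives some simplifications for the usual prior $1/\sigma$.

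**Corollary 1.** *Let $q=1$.*

*(i) If $k_j=1$, then $K_j(g)\le1$. For proper $\Pi$, it therefore suffices to check (5) at the tied values. If there are no ties, the posterior is proper for every family in $\mathcal U$ and every proper $\Pi$.*

*(ii) Uniformly over symmetric $f\in\mathcal U$,*
$$
m(f)\asymp K^*(f):=\int_0^\infty t^{n-2}f(t)^{n-k}\int_0^t f(z)^k\,dz\,dt .
$$
*In a TPSC model with $\Pi=\Pi_\gamma\times\Pi_\delta$ and $\Pi_\gamma$ proper, the posterior is proper if and only if $\int K^*(f(\cdot;\delta))\,\Pi_\delta(d\delta)<\infty$.*

*(iii) Let $k\ge2$, $\kappa=(k-1)/(n-k)$ and $M(\delta)=f(0;\delta)^\kappa\int|z|^\kappa f(z;\delta)\,dz$. In every DTP model,*
$$
m(g_\theta)\le C\{M(\delta_1)^{n-k}+M(\delta_2)^{n-k}\}.
$$

We now compare this with Theorem 2 of Rubio and Steel (2015). There $q=1$, $f(\cdot;\delta)$ is a mixture of normals with precision $\tau\sim P_\delta$, and $\gamma$ and $(\delta_1,\delta_2)$ have independent proper priors. The first part of that theorem concerns samples without ties and is contained in Corollary 1(i). The second part states that, for $1<k<n$, propriety is equivalent to
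$$
\int\!\!\int_{\tau_1\le\dots\le\tau_n}\tau_{n-k}^{-(n-2)/2}\prod_{j\ne n-k,\,n}\tau_j^{1/2}\;dP_{\delta_i}^{\otimes n}\,\Pi(d\theta)<\infty,\qquad i=1,2. \tag{6}
$$
This is the condition for the symmetric model, imposed on each tail separately. For Student-$t$ sampling it requires $\delta_1,\delta_2>(k-1)/(n-k)$ almost surely.

**Remark 1.** *Condition (6) is neither necessary nor sufficient. Take $a_1=1+\gamma$, $a_2=1-\gamma$ and $\gamma\sim\mathrm{Unif}(-1,1)$, independent of $(\delta_1,\delta_2)$.*

*(i) For the sample $(-1,0,0,1)$, Student-$t$ sampling and $(\delta_1,\delta_2)$ uniform on $(0,1)\times(2,3)$, condition (6) fails and the posterior is proper.*

*(ii) For the sample $(0,0,0,1)$, the normal mixture $f(z;\delta)=(1-\delta^2)\phi(z)+\delta^{-1}\phi(z/\delta^3)$ and $(\delta_1,\delta_2)$ uniform on $(0,1)^2$, condition (6) holds and the posterior is improper.*

Theorem 1 also decides whether $\sigma^s$ has a finite posterior mean, on replacing $q$ by $q-s$.

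### 3.2 Regression and set observations

Now let $y_i=x_i^\top\beta+\sigma\xi_i$, where the $\xi_i$ are independent with density $g_\theta$. The $n\times p$ design matrix $X$ has rank $p$ and nonzero rows. We observe that $y_i\in S_i$, where $S_i$ is a point, a bounded closed interval or a closed half-line. A point contributes a density to the likelihood, and any other $S_i$ contributes a probability. Let $O$ index the point observations, and put $n_0=|O|$.

The prior is $\pi(\sigma)\,d\beta\,d\sigma\,\Pi(d\theta)$. We assume that $\pi$ is positive and that $\pi(\sigma')\le C\pi(\sigma)$ whenever $1/2\le\sigma'/\sigma\le2$. This includes all power priors and the half-Cauchy prior. As before, $m(g)$ is the likelihood integrated over $(\beta,\sigma)$.

The role of the multiplicities is now played by a polyhedral cone. Write $c_i\le c_i'$ for the endpoints of $S_i$, and define
$$
\mathcal C=\{(t,u,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^n:\ t\ge0,\ \ tc_i\le z_i+x_i^\top u\le tc_i'\ \text{ for all }i\},
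$$
omitting inequalities with an infinite endpoint. Its dimension is $D=1+p+n-n_0$. A *cell* is a $D$-dimensional cone obtained from $\mathcal C$ by imposing either $z_i\le0$ or $z_i\ge0$ for each $i$. A *flag* $\Phi$ is a chain $\{0\}=F_0\subset F_1\subset\dots\subset F_D$ of faces of a cell, with $\dim F_h=h$.

Given a flag, consider the coordinates $z_i$ that vanish on $F_{h-1}$. Let $n_h^-$ and $n_h^+$ count those that are negative and positive, respectively, on the relative interior of $F_h$. Let $h_0$ be the first $h$ for which $t$ is not identically zero on $F_h$. With $w(t)=t^{n_0-p-2}\pi(1/t)$, put
$$
K_\Phi(g)=\int_{s_1>\dots>s_D>0}w(s_{h_0})\prod_{h=1}^D g(-s_h)^{n_h^-}g(s_h)^{n_h^+}\,ds . \tag{7}
$$

**Theorem 2.** *Uniformly over $g\in\mathcal U$, we have $m(g)\asymp\sum_\Phi K_\Phi(g)$. Consequently, the posterior is proper if and only if $\int K_\Phi(g_\theta)\,\Pi(d\theta)<\infty$ for each of the finitely many flags.*

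One would often like a guarantee that holds whichever error family is chosen. Theorem 2 allows us to identify all data sets with this property. Let $\mathcal B\supset O$ index the bounded sets $S_i$, and put
$$
H=\{\beta: x_i^\top\beta=y_i\text{ for }i\in O\},\qquad Q=\{\beta: x_i^\top\beta\in S_i\text{ for }i\in\mathcal B\}.
$$
Consider the following conditions.

- **(a)** Whenever $A\subset O$ and the equations $x_i^\top\beta=y_i$, $i\in A$, have a solution, the vectors $x_i$, $i\in A$, are linearly independent.
- **(b)** The vectors $x_i$, $i\in\mathcal B$, span $\mathbb R^p$.
- **(c)** $Q$ contains no nonempty relatively open subset of $H$.

**Theorem 3.** *Let $\pi(\sigma)=1/\sigma$. The following are equivalent.*

*(i) Conditions (a), (b) and (c) hold.*

*(ii) $\sup_{g\in\mathcal U}m(g)<\infty$.*

*(iii) The posterior is proper for every family in $\mathcal U$ and every proper $\Pi$.*

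*(iv) $m(g)<\infty$ for every scale mixture of normals $g$.*

For samples without point observations, Rubio and Yu (2017, Corollary 3) require $Q=\emptyset$ and two-piece normal mixture errors. Theorem 3 only requires $Q$ to have empty interior, and it covers all unimodal errors.

In the location-scale model without point observations, (a)–(c) say that two of the bounded intervals have disjoint interiors. Two adjacent rounding intervals are therefore enough, whereas Corollary 1 of Rubio and Steel (2015) asks for two sets at a positive distance. Condition (b) also shows that a boundedness assumption is needed in that corollary.

## 4 Applications

We return to the location-scale model and the prior (3).

### 4.1 Student-$t$ distributions

Let $f(\cdot;\delta)$ in (2) be the Student-$t$ density with $\delta$ degrees of freedom. Put
$$
\rho_i=a_i\Big(\frac{\delta_i}{1+\delta_i}\Big)^{1/2},\qquad \rho=\max(\rho_1,\rho_2),\qquad \omega_i=(\rho_i/\rho)^{1+\delta_i},
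$$
$$
E_j=l_j\delta_1+r_j\delta_2-(k_j+q-2).
$$

**Theorem 4.** *Let $\nu>0$. If $E_j\le0$ for some $j$, then $m(g_\theta)=\infty$. Uniformly over all remaining $(\gamma,\delta_1,\delta_2)$,*
$$
m(g_\theta)\asymp g_\theta(0)^n\rho^{\nu+1}\left[1+\sum_{j=1}^J\frac{\omega_1^{l_j}\omega_2^{r_j}}{E_j}\left\{1+\sum_{i=1}^2\frac{\omega_i^{k_j}}{E_j+k_j(1+\delta_i)-1}\right\}\right]. \tag{8}
$$

The formula remains valid as the degrees of freedom or the ratio $a_1/a_2$ approach zero or infinity. It therefore decides propriety for every $\Pi$.

**Corollary 2.** *Let $q=1$.*

*(i) For proper $\Pi$, the posterior is proper if, for each $j$ with $k_j\ge2$,*
$$
l_j\delta_1+r_j\delta_2>k_j-1\ \ \Pi\text{-a.s.}\qquad\text{and}\qquad\int\frac{\Pi(d\theta)}{l_j\delta_1+r_j\delta_2-(k_j-1)}<\infty . \tag{9}
$$
*This is also necessary if $\gamma$ is independent of $(\delta_1,\delta_2)$ and both $\delta_i$ are bounded away from zero.*

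*(ii) In the TPSH model with $n\ge4$ distinct observations, and with $d_i=\delta_i/(1+\delta_i)$,*
$$
m(g_\theta)\asymp\frac{(d_1d_2)^{n/2}}{(d_1+d_2)^2}.
$$

Since $E_j\ge(n-k)\min(\delta_1,\delta_2)-(k-1)$, the Student-$t$ condition of Rubio and Steel (2015) remains sufficient. Condition (9) is weaker, because one tail can compensate for the other.

For example, under their parameterisation $\delta_1=\delta(1+\zeta)$, $\delta_2=\delta(1-\zeta)$, we have $E_j\ge2\delta\min(l_j,r_j)-(k_j-1)$. Suppose that $\delta>2$ and $k=30$, as in their actuarial application. Then no truncation of $\zeta\in(-1,1)$ is needed if each tied value has at least eight observations on either side. If the sample minimum or maximum is tied, however, an independent uniform prior on $\zeta\in(-1,1)$ gives an improper posterior.

Part (ii) is useful for improper priors. With independent prior densities $\delta_i^{-\alpha}e^{-\delta_i}$, it gives a proper posterior exactly when $\alpha<n/2$. The necessary condition in Theorem 1(ii) of Rubio and Steel (2015) excludes only $\alpha\ge n/2+1$.

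### 4.2 Exponential power and sinh-arcsinh distributions

These families have all their moments, so ties cause no difficulty when the shape is fixed. They do restrict the prior on an unknown shape. The symmetric sinh-arcsinh density (Jones and Pewsey, 2009) is
$$
f(z;\delta)=\delta\,\chi(\delta\operatorname{arcsinh}z)\,(1+z^2)^{-1/2},\qquad \chi(v)=\cosh v\;\phi(\sinh v).
$$
It belongs to $\mathcal U$ because $\chi$ decreases on $(0,\infty)$.

**Corollary 3.** *Let $q=1$.*

*(i) For $f(z;\delta)\propto\exp(-|z|^\delta)$, uniformly in $\delta>0$,*
$$
m(f(\cdot;\delta))\asymp\min(\delta,1)^{(n-2)/2}\left\{\frac{(n-1)^{n-1}}{k\,(n-k)^{n-1}}\right\}^{1/\delta}.
$$

*(ii) For the sinh-arcsinh density and $k\ge2$, uniformly in $0<\delta\le1$,*
$$
m(f(\cdot;\delta))\asymp\delta^{(n+k-1)/2}\left\{\frac{4(k-1)}{e\,(n-k)\,\delta}\right\}^{(k-1)/(2\delta)} .
$$

*(iii) The DTP sinh-arcsinh posterior is proper for any pattern of ties, provided $\Pi$ is proper and both $\delta_i$ are bounded away from zero.*

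By Corollary 1(ii), the first two parts also apply to propriety in TPSC models. In the TPSC sinh-arcsinh model, a single tie makes the posterior improper under every gamma or inverse gamma prior on $\delta$.

## 5 Concluding Remarks

Up to constants, the marginal likelihood of a unimodal model depends on the data only through a finite combinatorial pattern. This gives exact propriety conditions without assumptions on the tails or on the shape prior. The constants have not been optimised, so the bounds are not intended as numerical approximations to Bayes factors. The number of flags in Theorem 2 can be large, but Theorems 1 and 3 do not require them to be listed.

Unimodality cannot simply be dropped. Suppose that a bounded symmetric density is at least $c$ on $[-1,1]$ and at least $c2^{-j}$ on $[8^j-1,8^j+1]$ for $j\ge1$. For the untied sample $(-1,0,1)$ and $q=1$, its marginal likelihood is at least a multiple of $\sum_j8^j4^{-j}=\infty$.

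## Appendix: Proofs

### Proof of Theorems 1 and 2

We prove Theorem 2 first. Substitute $t=1/\sigma$ and $u=\beta/\sigma$, so that $d\beta\,d\sigma=t^{-p-2}du\,dt$. A point observation contributes $t\,g(z_i)$, where $z_i=ty_i-x_i^\top u$. Any other observation contributes the integral of $g(z_i)$ over $z_i+x_i^\top u\in tS_i$. Hence
$$
m(g)=\int_{\mathcal C}w(t)\prod_{i=1}^n g(z_i). \tag{10}
$$
The measure here is Lebesgue measure on the linear span $V$ of $\mathcal C$, in the coordinates $t$, $u$ and $(z_i)_{i\notin O}$.

Each $z_i$ is a nonzero linear form on $V$, so the cells partition $\mathcal C$ up to null sets. No cell contains a line. Indeed, if both $\pm(t,u,z)$ lie in a cell, then $t=0$ and $z=0$. Since every $S_i$ has a finite endpoint, it follows that $Xu=0$, and so $u=0$.

Choose a point $b_F$ in the relative interior of each nonzero face $F$. By barycentric subdivision, the simplicial cones
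$$
\mathcal C_\Phi=\Big\{\sum_{h=1}^D\lambda_h b_{F_h}:\ \lambda_h>0\Big\}
$$
also partition $\mathcal C$ up to null sets. On $\mathcal C_\Phi$, use the coordinates $s_h=\lambda_h+\dots+\lambda_D$. They range over $s_1>\dots>s_D>0$, and the Jacobian is constant.

Let $L$ be one of the forms $t,z_1,\dots,z_n$, and let $F_h$ be the first face on which it is not identically zero. Since $L$ does not change sign on the cell, $L(b_{F_j})$ is zero for $j<h$ and is nonzero, with a common sign, for $j\ge h$. Therefore
$$
s_h/R\le|L|\le Rs_h\quad\text{on }\mathcal C_\Phi,
$$
with one constant $R\ge1$ for all forms and flags. By the monotonicity of $g$ and the assumption on $\pi$, the part of (10) over $\mathcal C_\Phi$ lies between $c\,I(R)$ and $C\,I(1/R)$, where
$$
I(a)=\int_{s_1>\dots>s_D>0}w(s_{h_0})\prod_h g(-as_h)^{n_h^-}g(as_h)^{n_h^+}\,ds .
$$
The same factor $a$ occurs in every argument of $g$, and the domain is a cone. Substituting $s\mapsto s/a$ and using $w(s/a)\asymp w(s)$ gives $I(R)\asymp I(1/R)\asymp K_\Phi(g)$, with constants free of $g$. Summing over flags and applying Tonelli's theorem proves Theorem 2.

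For Theorem 1, $\mathcal C$ is the half-plane $\{(t,u):t\ge0\}$, with $z_i=ty_i-u$ and $w(t)=t^{\nu-1}$. The cells are the sectors cut out by the rays $u=v_jt$.

Two flags start at the ray $u=v_jt$. Both have $h_0=1$ and $(n_1^-,n_1^+)=(l_j,r_j)$, while $(n_2^-,n_2^+)$ is $(k_j,0)$ for one and $(0,k_j)$ for the other. Their integrals add up to $K_j(g)$.

The two remaining flags start at the rays in $\{t=0\}$, and give
$$
\int_0^\infty g(\pm s)^n\int_0^s t^{\nu-1}\,dt\,ds .
$$
These integrals are infinite if $\nu\le0$. Otherwise they equal $\nu^{-1}\int_0^\infty s^\nu g(\pm s)^n\,ds$. Since $l_1=r_J=0$ and $s\,g(\pm s)^{k_j}\le\int_{-s}^s g^{k_j}$, they are at most $K_1(g)/\nu$ and $K_J(g)/\nu$, respectively. ∎

### Proof of Corollary 1

(i) The inner integral in (4) is at most one. Bounding $n-2$ of the $n-1$ outer factors by (1) leaves $\int_0^\infty g(\pm t)\,dt\le1$.

(ii) For $0<z<t$, the product $f(t)^{n-k_j}f(z)^{k_j}$ is nondecreasing in $k_j$. Hence $\max_jK_j(f)=2K^*(f)$.

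A TPSC density lies between the two functions $2f(z/a_i;\delta)/(a_1+a_2)$, $i=1,2$. Rescaling $\sigma$ gives
$$
\Big\{\frac{2\min(a_1,a_2)}{a_1+a_2}\Big\}^n m(f(\cdot;\delta))\le m(g_\theta)\le2^n\,m(f(\cdot;\delta)),
$$
and the claim follows on integrating.

(iii) Put $\bar g(t)=g_\theta(t)+g_\theta(-t)$, a nonincreasing density on $(0,\infty)$, and let $A=\int_0^\infty t^\kappa\bar g(t)\,dt$. As in (ii),
$$
K_j(g_\theta)\le\int_0^\infty t^{n-2}\bar g(t)^{n-k}\int_0^t\bar g(z)^k\,dz\,dt\le\{2g_\theta(0)\}^{k-1}\int_0^\infty t^{n-2}\bar g(t)^{n-k}\,dt .
$$
The last integrand equals $\{t^{1+\kappa}\bar g(t)\}^{n-k-1}t^\kappa\bar g(t)$, and monotonicity gives $t^{1+\kappa}\bar g(t)\le(1+\kappa)A$. Thus $K_j(g_\theta)\le C\{g_\theta(0)^\kappa A\}^{n-k}$.

Now $A$ is a weighted average of $a_i^\kappa\int|z|^\kappa f(z;\delta_i)\,dz$, $i=1,2$, and (2) gives $a_ig_\theta(0)\le2f(0;\delta_i)$. Hence $g_\theta(0)^\kappa A\le2^\kappa\max_iM(\delta_i)$. ∎

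### Proof of Remark 1

(i) Condition (6) would require $\delta_1>1/2$ almost surely. At the only tied value, $E_2=\delta_1+\delta_2-1\ge1$, so Corollary 2(i), proved below, gives propriety.

(ii) The precision equals $\delta^{-6}$ with probability $\delta^2$, and equals one otherwise. The integrand in (6) is $\tau_1^{-1}(\tau_2\tau_3)^{1/2}$. On the ordered configurations with $j=0,1,2,3,4$ large precisions, it takes the values $1,1,\delta^{-3},\delta^{-6},1$. Configuration $j$ has probability at most $\delta^{2j}$. The inner integral is therefore at most five, and (6) holds.

Now restrict to $1/2<\delta_1<1$, $\delta_2<1/4$ and $\delta_2<a_1<2\delta_2$. Since $f(0;\delta)\asymp1/\delta$, equation (2) gives $g_\theta(0)\asymp1/\delta_2$. It follows that $g_\theta\ge c/\delta_2$ on $(-a_1,0)$ and $g_\theta\ge c$ on $[1,2]$. Hence
$$
K_1(g_\theta)\ge\int_1^2t^2g_\theta(t)\,dt\int_{-a_1}^0g_\theta(z)^3\,dz\ge c\,\delta_2^{-2}.
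$$
Integrating over $\gamma$ and $\delta_1$ leaves a multiple of $\int_0^{1/4}\delta_2^{-1}d\delta_2=\infty$. ∎

### Proof of Theorem 3

The implications (ii) ⇒ (iii) ⇒ (iv) are immediate.

**(i) ⇒ (ii).** Half-lines contribute likelihood factors of at most one, so we discard them. This preserves (a)–(c), and the remaining design has rank $p$ by (b). We may thus assume that every $S_i$ is bounded.

For a face $F$ of a cell, let $N(F)$ be the set of $i$ such that $z_i\not\equiv0$ on $F$, and define the integer
$$
P(F)=\dim F-|N(F)|+(n_0-p-1)\,\mathbf 1\{t\not\equiv0\text{ on }F\}.
$$
For every flag, $P(F_0)=P(F_D)=0$. Since $w(t)=t^{n_0-p-1}$, we can write (7) as
$$
K_\Phi(g)=\int_{s_1>\dots>s_D>0}\ \prod_{h<D}\Big(\frac{s_h}{s_{h+1}}\Big)^{P(F_h)}\prod_{h=1}^D\{s_hg(-s_h)\}^{n_h^-}\{s_hg(s_h)\}^{n_h^+}\frac{ds_h}{s_h}. \tag{11}
$$

*Step 1: $P(F)\le0$ for every face.* Write $N=N(F)$, and let $\mathbb R^N$ denote the vectors in $\mathbb R^n$ supported on $N$.

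Suppose that $t\equiv0$ on $F$. Then $z=-Xu$ on $F$, so projection onto $z$ embeds the span of $F$ in $\mathbb R^N\cap\operatorname{col}(X)$. Hence $P(F)\le0$, and equality implies $\mathbb R^N\subset\operatorname{col}(X)$.

Otherwise, take a point of $F$ with $t>0$. Then $\beta=u/t$ fits all observations in $O\setminus N$ exactly, so their design rows are independent by (a). The forms $z_i$ with $i\notin O$ are coordinates on $V$. It follows that the forms $z_i$, $i\notin N$, are independent on $V$. The subspace $V_N\supset F$ on which they vanish has dimension $1+p-n_0+|N|$. Hence $P(F)=\dim F-\dim V_N\le0$, and equality means that $F$ has nonempty interior in $V_N$.

*Step 2: if $F\subsetneq F'$ belong to a flag and $P(F)=P(F')=0$, then $N(F)\ne N(F')$.* Suppose that both sets equal $N$. The dimensions differ, so $t$ vanishes on $F$ but not on $F'$. By Step 1, $\mathbb R^N\subset\operatorname{col}(X)$, and $F'$ has nonempty interior in $V_N$.

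Let $H_N=\{\beta:x_i^\top\beta=y_i\text{ for }i\in O\setminus N\}$. The set $V_N\cap\{t>0\}$ is parameterised by $t>0$, $\beta=u/t\in H_N$ and $(z_i)_{i\in N\setminus O}$. Projecting the interior of $F'$ gives a nonempty relatively open set $W\subset H_N$ on which $x_i^\top\beta\in S_i$ for all $i\notin N$.

These properties of $W$ are preserved under translation by any $u_0$ with $Xu_0\in\mathbb R^N$. Since $\mathbb R^N\subset\operatorname{col}(X)$, we may assume that $W$ contains a point $\beta_0$ for which $x_i^\top\beta_0$ is the midpoint of $S_i$ for every $i\in N$. Then $\beta_0\in H\subset H_N$, and every point of $H$ near $\beta_0$ lies in $Q$. This contradicts (c).

*Step 3: $K_\Phi(g)\le1$.* Divide $1,\dots,D$ into consecutive blocks by cutting after each $h$ with $P(F_h)=0$. If $h$ and $h+1$ lie in the same block, then $P(F_h)\le-1$ by Step 1. By Step 2, each block carries at least one factor $s_hg(\pm s_h)$ in (11). Keep one such factor in each block, bound the others by (1), and drop the order constraints between blocks.

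The resulting integral factorises over blocks. In each block, use as variables the logarithm of the retained $s_h$ and the positive gaps $\log(s_j/s_{j+1})$. Each gap contributes at most $\int_0^\infty e^{-x}dx=1$. The retained variable contributes $\int_0^\infty g(\pm s)\,ds\le1$. Thus $K_\Phi(g)\le1$, and Theorem 2 gives (ii).

**(iv) ⇒ (i).** Consider the scale mixture of normals
$$
g_*(z)=\int_e^\infty\frac1s\,\phi\Big(\frac zs\Big)\frac{ds}{n\,s(\log s)^{1+1/n}} .
$$
Restricting the integral to $e+|z|<s<2(e+|z|)$ gives the first of the following bounds, and integration gives the second:
$$
g_*(z)\ge\frac{c}{(e+|z|)\{\log(e+|z|)\}^{1+1/n}},\qquad \int_{|z|}^\infty g_*\ge\frac{c}{\{\log(e+|z|)\}^{1/n}}. \tag{12}
$$
We show that $m(g_*)=\infty$ if any of (a)–(c) fails.

If (b) fails, choose $u\ne0$ orthogonal to all $x_i$, $i\in\mathcal B$. For fixed $(\beta,\sigma)$, the likelihood at $(\beta+\lambda u,\sigma)$ is at least a positive multiple of $1/\log(e+|\lambda|)$. Its integral over $\lambda$ diverges.

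For the other two cases, let $\beta$ range over a bounded set, let $\sigma$ be small, and put $\ell=\log(1/\sigma)$. By (12), every likelihood factor is at least $c\ell^{-1-1/n}$, and a half-line contributes at least $c\ell^{-1/n}$. If $x_i^\top\beta$ is within $O(\sigma)$ of $S_i$, the factor is at least $c/\sigma$ for a point and at least $c$ for an interval.

If (a) fails, some $\beta_0$ exactly fits a set $A\subset O$ whose design rows have rank $r<|A|$. The set of $\beta$ with $\|\beta-\beta_0\|\le1$ and $|x_i^\top\beta-y_i|\le\sigma$ for $i\in A$ has volume at least $c\sigma^r$. Hence, for some $\sigma_0>0$,
$$
m(g_*)\ge c\int_0^{\sigma_0}\sigma^{r-|A|-1}\ell^{-n-1}\,d\sigma=\infty .
$$

If (a) holds and (c) fails, then $H$ is nonempty and has codimension $n_0$. Take a nonempty bounded relatively open subset of $H$ contained in $Q$. Its $\sigma$-neighbourhood has volume at least $c\sigma^{n_0}$, and the likelihood there is at least $c\sigma^{-n_0}/\ell$. Hence $m(g_*)\ge c\int_0^{\sigma_0}(\sigma\ell)^{-1}d\sigma=\infty$. ∎

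### Proof of Theorem 4

By reflection we may assume that $\rho=\rho_2$. Put
$$
\psi_i(t)=\Big\{1+\frac{(\rho t/\rho_i)^2}{1+\delta_i}\Big\}^{-(1+\delta_i)/2}.
$$
Rescaling (4) gives $K_j(g_\theta)=g_\theta(0)^n\rho^{\nu+1}\tilde K_j$, where
$$
\tilde K_j=\int_0^\infty t^{\nu-1}\psi_1(t)^{l_j}\psi_2(t)^{r_j}\int_0^t\{\psi_1(z)^{k_j}+\psi_2(z)^{k_j}\}\,dz\,dt .
$$
We have $\psi_i\le1$, and $\psi_2\ge e^{-1/2}$ on $[0,1]$. The range $t\le1$ thus contributes at most $C$ to each $\tilde K_j$, and at least $c$ to $\tilde K_1$, since $l_1=0$. The range $t>1$ contributes an amount $\asymp T_0+T_1+T_2$, where
$$
T_0=\int_1^\infty t^{\nu-1}\psi_1^{l_j}\psi_2^{r_j}\,dt,\qquad T_i=\int_1^\infty t^{\nu-1}\psi_1^{l_j}\psi_2^{r_j}\int_1^t\psi_i(z)^{k_j}\,dz\,dt\quad(i=1,2).
$$
Define $\hat T_0,\hat T_1,\hat T_2$ by replacing $\psi_i(t)$ with $\hat\psi_i(t)=\omega_it^{-1-\delta_i}$. If $E_j\le0$, then $\hat T_0=\infty$. Otherwise,
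$$
\hat T_0=\frac{\omega_1^{l_j}\omega_2^{r_j}}{E_j},\qquad \hat T_i=\hat T_0\,\frac{\omega_i^{k_j}}{E_j+k_j(1+\delta_i)-1}.
$$

Call $\delta_i$ large if $\delta_i>\nu+1$. If $\delta_i$ is not large, then $\psi_i\asymp\hat\psi_i$ on $[1,\infty)$, because $\rho t/\rho_i\ge1$ there. If it is large, both functions are at most $Ct^{-\nu-2}$ on $[1,\infty)$, because $(1+x/a)^{-a/2}$ decreases in $a$. There are two cases.

- Some large $\delta_i$ has a positive exponent in the outer product $\psi_1^{l_j}\psi_2^{r_j}$. Then all six integrals are at most $C\int_1^\infty t^{-2}dt$.
- Otherwise $T_0\asymp\hat T_0$. If $\delta_i$ is not large, then $T_i\asymp\hat T_i$. If it is large, then $T_i\le CT_0$ and $\hat T_i\le C\hat T_0$.

In both cases,
$$
1+\tilde K_j\asymp1+\hat T_0+\hat T_1+\hat T_2. \tag{13}
$$
Summing over $j$, and using $\tilde K_1\ge c$ and Theorem 1, proves the result. ∎

### Proof of Corollary 2

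(i) By Corollary 1(i), only tied values matter. For these, $\hat T_1,\hat T_2\le\hat T_0$. Also $\nu+1=n$, $\omega_i\le1$ and, by (2), $g_\theta(0)\rho\le2\sup_\delta f(0;\delta)<\infty$. Thus (13) gives $K_j(g_\theta)\le C(1+1/E_j)$ when $E_j>0$, which proves sufficiency.

For necessity, Theorem 4 requires $E_j>0$ almost surely. Restrict $\gamma$ to a set of positive probability on which $a_1$ and $a_2$ are bounded away from zero and infinity. There $g_\theta(0)\rho\ge c_0$ and $\rho_i/\rho\ge c_0$, where $c_0>0$ depends on this set and on the lower bound for the $\delta_i$. It follows that $\omega_1^{l_j}\omega_2^{r_j}\ge c_0^{E_j+\nu}$. By (8), $m(g_\theta)$ is at least a constant multiple of $1/E_j$ on $\{0<E_j\le1\}$. Independence now gives (9).

(ii) By symmetry, take $\delta_1\le\delta_2$. Since $f(0;\delta)\asymp\{\delta/(1+\delta)\}^{1/2}$, we have $g_\theta(0)\asymp d_1^{1/2}$. Also $\rho=d_2^{1/2}$, $\omega_2=1$ and $\omega_1^2\le d_1/d_2$. It remains to show that the square bracket in (8) is $\asymp d_2^{-2}$.

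The leading one and the term $j=1$ together are at least $c(1+\delta_2^{-2})\asymp d_2^{-2}$. For $j<n$ we have $E_j\ge d_2$, so the $j$th term is at most $3d_2^{-2}$. Since $n\ge4$, the term $j=n$ is at most
$$
\frac{\omega_1^{n-1}}{d_1}\Big(1+\frac{\omega_1}{d_1}+\frac1{d_2}\Big)\le\frac{2\omega_1^2}{d_1d_2}+\frac{\omega_1^4}{d_1^2}\le\frac3{d_2^2}. \qquad∎
$$

### Proof of Corollary 3

(i) Put $\alpha=1/\delta$, and let $G_1,\dots,G_n$ be independent gamma variables with shape $\alpha$ and unit scale. Changing variables to $kz^\delta$ and $(n-k)t^\delta$ gives
$$
K^*(f(\cdot;\delta))=\frac{\Gamma(1+(n-1)\alpha)}{2^n(n-1)\,\Gamma(1+\alpha)^{n-1}\{k(n-k)^{n-1}\}^{\alpha}}\ \mathbb P\Big(\frac{G_1}{k}<\frac{G_2+\dots+G_n}{n-k}\Big).
$$
The event occurs whenever $G_1$ is the smallest variable, so its probability lies in $[1/n,1]$. Stirling's formula and Corollary 1(ii) give the result.

(ii) For $\delta\le1$ we have $f(z;\delta)\le C\delta(1+z^2)^{-1/2}$, and $f(z;\delta)\ge c\delta$ on $[0,1]$. Since $k\ge2$, it follows that $\int_0^tf^k\asymp\delta^k$ for $t\ge1$. The range $t\le1$ contributes $O(\delta^n)$ to $K^*$.

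For $t\ge1$, substitute $t=\sinh(v/\delta)$, and use $t\asymp(1+t^2)^{1/2}\asymp e^{v/\delta}$ and $\chi(v)\asymp\exp(v-e^{2v}/8)$. With $A=(k-1)/(2\delta)$, this range contributes an amount comparable to
$$
\delta^{n-1}\int_{\delta\operatorname{arcsinh}1}^\infty\exp\Big\{(2A+n-k)v-\frac{n-k}{8}e^{2v}\Big\}dv\ \asymp\ \delta^{n-1}\Big(\frac8{n-k}\Big)^{A}\Gamma\Big(A+\frac{n-k}2\Big).
$$
Here we substituted $x=(n-k)e^{2v}/8$, and used that the lower limit for $x$ is bounded while $A\ge1/2$. The integral on the left is bounded away from zero, so the $O(\delta^n)$ term is absorbed. Stirling's formula completes the proof.

(iii) The case $k=1$ is Corollary 1(i). For $k\ge2$, let $Z$ be standard normal. Then
$$
M(\delta)=\phi(0)^\kappa\,\mathbb E\big[\{\delta\sinh(\delta^{-1}\operatorname{arcsinh}|Z|)\}^\kappa\big]
$$
is finite and nonincreasing in $\delta$, so Corollary 1(iii) applies. ∎
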